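# In-Between Uncertainty of Exact Posteriors in Bayesian Neural Networks: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Overconfidence of approximate Bayesian neural networks between the data is often diagnosed by using the infinite-width Gaussian process (GP) in place of the exact posterior. We ask how much data the exact posterior can absorb before it, too, loses in-between uncertainty. For a single hidden layer ReLU network with $I$ units, $D$ input dimensions and $n$ observations with zero labels, we prove that there are two sharp thresholds. Below $n=I^{1+3/D}$ the predictive variance is that of the GP. Above it, almost all ReLU kinks leave the data region, and uncertainty in holes of the data disappears. Between two linearly separated clusters the variance moves to a new, explicit value, which in one dimension is strictly *larger* than the GP's. It stays there until $n=e^{\tau I}$, for an explicit $\tau$, and then vanishes. The kinks leave at the same first threshold for noisy observations of any smooth function.

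## 1 Introduction

A regression model should be uncertain where it has seen no data, even if data surround that region. Foong et al. [6] call this *in-between uncertainty*. Foong, Burt, Li and Turner [4; 5] proved that factorised Gaussian and MC dropout posteriors can fail to represent it in single hidden layer ReLU Bayesian neural networks (BNNs). They attribute the failure to the approximation, because the limiting GP [11] and Hamiltonian Monte Carlo do show in-between uncertainty in their experiments. This leaves a question about the model itself: when does the exact posterior of a finite network have in-between uncertainty?

Existing theory mainly covers two extremes. For a fixed dataset and growing width, Hron et al. [8] prove that the exact posterior converges to the GP posterior, and Papagiannouli et al. [14] study large deviations from the GP limit. For fixed width and growing data, predictive variance vanishes once the function is identified [16]. In that setting Nagayasu and Watanabe [10] bound the evidence by making redundant units inactive or linear, a device we also use. Statistical physics treats joint limits in which the input dimension also grows [13; 3]. To our knowledge, none of this work determines the in-between variance when width and sample size grow together.

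In this work we compute that variance and locate both thresholds at which it changes. Between them lies an exponentially long regime that neither extreme describes.

## 2 Theoretical Results

We consider the network

$$f(x)=b+\frac1{\sqrt I}\sum_{i=1}^I w_i\,\phi_{\theta_i}(x),\qquad \phi_\theta(x)=\max(0,u\cdot x+v),\quad \theta=(u,v)\in\mathbb R^{D+1}.$$

All parameters have independent $\mathcal N(0,1)$ priors, and the likelihood is Gaussian with fixed variance $\sigma^2$. We write $\mu$ for the prior law of $\theta$, and $\Theta=(\theta_1,\dots,\theta_I)$ for the hidden layer.

The data region $\Omega\subset\mathbb R^D$ is a bounded union of open balls of a common radius, for example any bounded open set with $C^2$ boundary. It is either *connected*, or consists of *two clusters*: connected sets $\Omega_1,\Omega_2$ whose closures are strictly separated by a hyperplane. The inputs are the $n$ points of a grid $\Omega\cap\Delta\mathbb Z^D$. We fix $\Omega$, a test point $r$ in its convex hull and $\varepsilon>0$, and let $I,n\to\infty$.

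A unit *cuts* the data if its kink $\{u\cdot x+v=0\}$ meets $\Omega$. Any other unit is of one of three kinds:

- *dead*, if $u\cdot x+v$ is negative on $\Omega$;
- *linear*, if it is positive on $\Omega$;
- *separating*, if it is positive on one cluster and negative on the other.

Let $\mathcal G_k$ be the set of separating units that are positive on $\Omega_k$. Put $\alpha=\mu(\text{dead})$, $\gamma=\mu(\mathcal G_1)$ and

$$R(r)=\min_{c\in\mathbb R^{D+1}}\int_{\mathcal G_1}\big(\phi_\theta(r)-c\cdot\theta\big)^2d\mu(\theta),\qquad V_{\rm sep}(r)=\frac{R(r)}{\alpha+\gamma},\qquad \tau=\frac2{D+1}\log\Big(1+\frac\gamma\alpha\Big).$$

For connected $\Omega$ we have $\gamma=R=V_{\rm sep}=0$. If $r$ lies on a hyperplane that strictly separates the closed clusters, then $\theta\mapsto\phi_\theta(r)$ is not linear on the interior of $\mathcal G_1$, so $V_{\rm sep}(r)>0$.

Finally, let $V_{\rm GP}(r)$ be the variance at $r$ of the limiting GP, conditioned on its values throughout $\Omega$. It is positive whenever $r\notin\overline\Omega$ (lemma 5).

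**Theorem 1** (Three regimes)**.** *Suppose all labels are zero. The exact posterior satisfies the following.*

*i. If $n\le I^{1+3/D-\varepsilon}$, then $\mathrm{Var}[f(r)\mid y]\to V_{\rm GP}(r)$.*

*ii. If $I^{1+3/D+\varepsilon}\le n\le e^{(\tau-\varepsilon)I}$, then $\mathrm{Var}[f(r)\mid y]\to V_{\rm sep}(r)$.*

*iii. If $n\ge I^{1+3/D+\varepsilon}$, and either $\Omega$ is connected or $n\ge e^{(\tau+\varepsilon)I}$, then $\mathrm{Var}[f(r)\mid y]\to0$.*

*When $D=1$, we have $V_{\rm sep}(r)=V_{\rm GP}(r)/(2\alpha+2\gamma)$, where $2\alpha+2\gamma<1$.*

Both thresholds come from Occam factors [9]. A cutting unit lies at squared distance about $I^{-3/D}$ from the span of the other units, and its coefficient has prior variance $1/I$. The data therefore penalise each such unit once $n\gg I^{1+3/D}$. In contrast, all separating units together add only $D+1$ dimensions on the data. They pay a factor $n^{-(D+1)/2}$ once, and gain a factor $(1+\gamma/\alpha)^I$ in prior mass. In the middle regime, some of the units driven out of the data enter the gap, which can raise the variance there.

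The next theorem shows that the first transition is not special to zero labels. It involves $\bar S(r)=\mathbb E\big[\mathrm{Var}[f(r)\mid\Theta,y]\,\big|\,y\big]$. By the law of total variance, $\mathrm{Var}[f(r)\mid y]\ge\bar S(r)$.

**Theorem 2** (Noisy labels)**.** *Let $y_j=f_0(x_j)+\sigma\xi_j$, where $f_0\in C^\infty(\mathbb R^D)$ is fixed and the $\xi_j$ are independent standard Gaussians. The following limits hold in probability.*

*i. If $n\le I^{1+3/D-\varepsilon}$, the posterior probability that a given unit cuts the data tends to its prior value $1-2\alpha-2\gamma$. If $D=1$, also $\bar S(r)\to V_{\rm GP}(r)$.*

*ii. If $I^{1+3/D+\varepsilon}\le n\le I^{5-\varepsilon}$, that probability tends to $0$, and $\bar S(r)\to V_{\rm sep}(r)$.*

*iii. There is $C_0=C_0(D)$ such that, if $\Omega$ is connected, $f_0$ is affine and $I^{C_0}\le n\le\exp(I^{1/3})$, then $\mathrm{Var}[f(r)\mid y]\to0$.*

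The proofs are in appendices A–C.

## 3 Illustrative Examples

First take $D=1$, $\Omega=(-t,-s)\cup(s,t)$ and $r=0$. With $A=\arctan s$, integration in polar coordinates gives

$$\gamma=\frac A\pi,\qquad \alpha=\frac{\arctan(1/t)}\pi,\qquad R(0)=\frac{A^2-\sin^2A}{4\pi\,(A+\sin A\cos A)}.$$

For $s=1/\sqrt3$ and $t=\sqrt3$ we get $\alpha=\gamma=1/6$ and $\tau=\log2$. Theorem 1 then reads as follows.

| Sample size | Limiting variance at $0$ |
|---|---|
| $n\le I^{4-\varepsilon}$ | $V_{\rm GP}(0)\approx0.0040$ |
| $I^{4+\varepsilon}\le n\le 2^{(1-\varepsilon)I}$ | $\frac32V_{\rm GP}(0)\approx0.0060$ |
| $n\ge2^{(1+\varepsilon)I}$ | $0$ |

More data first raises the variance in the gap by half, and only much later removes it. The factor $3/2$ can be made arbitrarily large by taking $s$ small and $t$ large.

For a factorised Gaussian, [4, theorem 1] gives $\mathrm{Var}[f(0)]\le\mathrm{Var}[f(-1)]+\mathrm{Var}[f(1)]$. For the exact posterior the right side tends to zero. In the first two rows, exact inference therefore violates this bound by an unbounded factor.

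Next take an annulus in $\mathbb R^2$, with $r$ at its centre. The GP remains uncertain at $r$ for every $n$. The exact posterior agrees with it for $n\le I^{5/2-\varepsilon}$, and has vanishing variance for $n\ge I^{5/2+\varepsilon}$. If the true function is a smooth bump supported in the hole, exact inference becomes confident of the wrong value. For a spherical shell in high dimension, the critical exponent $1+3/D$ is close to one.

## 4 Discussion

For linearly separated clusters, our results support the conclusion of [4] far beyond the range in which the GP describes the posterior. For holes, and for the concavities of a connected data region, exact inference has the same symptom as its approximations after polynomially many observations. A GP reference is thus informative about approximation error only if the width is large enough for the sample size.

The quantity $n^{D/(D+3)}$ is the order of the kernel's degrees of freedom, which govern how many independent random features are needed to approximate it [1; 2]. Posterior hidden units are not independent, and much of our proof consists of controlling their dependence on each side of this threshold. Their departure from the data resembles the emptying of redundant components in overfitted mixtures [15].

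Our results have limits. They are asymptotic, use gridded inputs and do not describe the critical windows. For general noisy labels we identify only $\bar S(r)$, and hence only a lower bound on the total variance. Bounding the posterior variance of $\mathbb E[f(r)\mid\Theta,y]$ near the first threshold remains open. Finally, the true function is fixed as $I$ grows, so there is no conflict with the calibration of Bayesian inference on average over the prior.

## A General Set-Up

Constants $c,C>0$ may change between lines and never depend on $I$ or $n$. Unless stated otherwise, $\mathbb E$ is the prior expectation. We write $\tilde x=(x,1)$ and $\phi_i=\phi_{\theta_i}$.

**Operators.** Functions on the inputs carry the inner product $\langle g,g'\rangle=\Delta^D\sum_jg(x_j)g'(x_j)$. Put $\beta=1/(\sigma^2\Delta^D)$, so that $cn\le\beta\le Cn$. Scalars also denote multiples of the identity, and $\mathbf 1$ is the constant function. Define

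$$T=\mathbb E[\phi_\theta\otimes\phi_\theta],\qquad T_\Theta=\frac1I\sum_i\phi_i\otimes\phi_i,\qquad K_\Theta=\mathbf 1\otimes\mathbf 1+T_\Theta,\qquad W_\beta(\Theta)=\det(1+\beta K_\Theta)^{-1/2}.$$

Given $\Theta$, the model is linear and Gaussian, and $y/\sigma$ has covariance matrix $1+\beta K_\Theta$. The conditional variance $S(\Theta)=\mathrm{Var}[f(r)\mid\Theta,y]$ is the error of the best linear predictor:

$$S(\Theta)=\min_\psi\Big\{(1-\langle\psi,\mathbf 1\rangle)^2+\frac1I\sum_i\big(\phi_i(r)-\langle\psi,\phi_i\rangle\big)^2+\frac{\|\psi\|^2}\beta\Big\}.\tag{1}$$

For zero labels, the posterior density of $\Theta$ with respect to its prior is $W_\beta/\mathbb EW_\beta$. The conditional mean of $f(r)$ is then zero, so $\mathrm{Var}[f(r)\mid y]$ is the posterior mean of $S$.

**Classes of units.** Let $\mathcal F$ be the set of non-cutting units, so $\mu(\mathcal F)=2\alpha+2\gamma$. Let $\mathcal L$ be the set of linear units. We let $J$ range over subsets of $\{\mathcal L,\mathcal G_1,\mathcal G_2\}$, or of $\{\mathcal L\}$ if $\Omega$ is connected.

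Let $\mathcal F_J$ be the union of the dead units and the classes in $J$, and put $\mu_J=\mu(\cdot\mid\mathcal F_J)$. Let $d_J$ be the dimension of the span of $\mathbf 1$ and $\{\phi_\theta:\theta\in\mathcal F_J\}$ on $\Omega$. Put $V_J=jR(r)/\mu(\mathcal F_J)$, where $j$ counts the separating classes in $J$.

| $J$ | $\mu(\mathcal F_J)$ | $d_J$ | $V_J$ |
|---|---|---|---|
| $\emptyset$ | $\alpha$ | $1$ | $0$ |
| $\{\mathcal L\}$ | $2\alpha$ | $D+1$ | $0$ |
| $\{\mathcal G_1\}$ or $\{\mathcal G_2\}$ | $\alpha+\gamma$ | $D+2$ | $V_{\rm sep}(r)$ |
| two classes | $<2\alpha+2\gamma$ | $2D+2$ | not needed |
| all three | $2\alpha+2\gamma$ | $2D+2$ | $V_{\rm sep}(r)$ |

**Convergence of hidden layers.** Call a measurable function $g$ *admissible* if $|g(\theta)|\le C(1+|\theta|^2)$. Let $Q$ be a sequence of measures on hidden layers, each of mass at most one. Let $\nu$ be $\mu$ or some $\mu_J$. We write *$\Theta\to\nu$ under $Q$* if $I^{-1}\sum_ig(\theta_i)-\int g\,d\nu\to0$ in $L^1(Q)$ for every admissible $g$.

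A sufficient condition is that, for every admissible $g$ and every sufficiently small $|t|$,

$$\int e^{t\sum_ig(\theta_i)}\,dQ\le e^{o(I)}\Big(\int e^{tg}\,d\nu\Big)^I.\tag{2}$$

To see this, centre $g$, so that $\int e^{\pm tg}d\nu\le e^{Ct^2}$. For $t>0$, the average $X=I^{-1}\sum_i g(\theta_i)$ satisfies

$$|X|\le2Ct+(tI)^{-1}e^{tI(|X|-2Ct)}.$$

The integral of the last term tends to zero by (2), and $t$ can be arbitrarily small.

## B Proof of Theorems

Lemma 1 turns convergence of the hidden layer into statements about the variance. Lemma 2 removes the cutting units above the first threshold. Lemmas 3 and 4 show that, below it, enough of them remain to reproduce the GP.

### B.1 Preliminary Lemmas

**Lemma 1.** *Suppose $\Theta\to\nu$ under $Q$. The following limits hold in $L^1(Q)$.*

*(a) If $\nu=\mu_J$, then $S-V_J\to0$.*

*(b) If $\nu=\mu$, then $(S-V_{\rm GP}(r))_+\to0$. If also $D=1$, then $V_{\rm GP}(r)=2R(r)$ and $S-V_{\rm GP}(r)\to0$.*

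**Lemma 2.** *There is $a=a(D,\varepsilon)>0$ with the following property for all large $n\ge I^{1+3/D+\varepsilon}$. Let $K\succeq0$ have rank at most $I+1$, let $\beta'\ge\beta/\log n$, and put*

$$m(\theta)=\Big(\frac{\det(1+\beta'K)}{\det(1+\beta'K+\beta'\phi_\theta\otimes\phi_\theta/I)}\Big)^{1/2}.$$

*Then $m\le1$ and $\mathbb E[m^21_{\mathcal F^c}]\le n^{-2a}$. Hence $\mathbb E[m\,e^g1_{\mathcal F^c}]\le n^{-a}(\mathbb Ee^{2g})^{1/2}$ for every $g$.*

**Lemma 3.** *For $1/\beta\le\lambda\le1$ and all $\theta$,*

$$\langle\phi_\theta,(T+\lambda)^{-1}\phi_\theta\rangle\le C|\theta|^2\lambda^{-D/(D+3)}.$$

*This remains true if $r$ is appended to the inputs. Moreover, $\mathbb E[-\log W_\beta]\le Cn^{D/(D+3)}$.*

Let $\mu^M$ be $\mu$ conditioned on $|\theta|\le M$. By homogeneity, $\int\phi_\theta\otimes\phi_\theta\,d\mu^M=c_MT$, where $0<c_M\le1$ and $c_M\to1$ as $M\to\infty$.

**Corollary 1** (Corollary of lemma 3; compare [2])**.** *Fix $M>0$ and $0<\delta<1$. Suppose $1/\beta\le\lambda\le1$ and $k\lambda^{D/(D+3)}/\log n\to\infty$. With probability tending to one, $k$ independent draws from $\mu^M$ satisfy*

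$$\frac1k\sum_{i\le k}\phi_i\otimes\phi_i+\lambda\succeq(1-\delta)\,c_M\,(T+\lambda),$$

*with or without $r$ appended to the inputs.*

*Proof.* We use the matrix Chernoff bound [18]. If $X_1,\dots,X_k$ are independent positive semidefinite $N\times N$ matrices with mean the identity and norm at most $L$, then $\lambda_{\min}(\sum_iX_i)\le(1-\delta)k$ has probability at most $Ne^{-\delta^2k/(2L)}$. Apply this to

$$X_i=(c_MT+\lambda)^{-1/2}(\phi_i\otimes\phi_i+\lambda)(c_MT+\lambda)^{-1/2}.$$

Here $N\le n+1$, and lemma 3 gives $L\le C\lambda^{-D/(D+3)}$. □

**Lemma 4.** *Suppose $D\ge2$, the labels are zero and $n\le I^{1+3/D-\varepsilon}$. Form $T$ and $T_\Theta$ with $r$ appended to the inputs, leaving the posterior unchanged. For each $\delta>0$, with posterior probability tending to one,*

$$T_\Theta+1/\beta\succeq(1-\delta)(T+1/\beta).$$

The last lemma collects standard approximation facts; see [1; 17] for stronger results of this kind.

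**Lemma 5.** *Let $f_0\in C^\infty(\mathbb R^D)$.*

*(a) There is a bounded function $\zeta$ with $f_0=\mathbb E[\zeta(\theta)\phi_\theta]$ on the convex hull of $\Omega$. Consequently $V_{\rm GP}(r)>0$ for $r\notin\overline\Omega$.*

*(b) For $\delta>0$ and large $k$, there are unit vectors $\theta_i^0$ and scalars $c_i$ with $\sum_{i\le k}|c_i|\le C$ and $\sup_\Omega\big|f_0-\sum_{i\le k}c_i\phi_{\theta_i^0}\big|\le Ck^{-2+\delta}$.*

The lemmas are proved in appendix C.

### B.2 Proof of Theorem 1

*Case i.* Here $n^{D/(D+3)}=o(I)$. Jensen's inequality and lemma 3 give $\mathbb EW_\beta\ge e^{-o(I)}$. Since $W_\beta\le1$, the posterior satisfies (2) with $\nu=\mu$. Lemma 1(b) gives the upper bound on the variance. It also settles $D=1$, including the last sentence of the theorem.

For $D\ge2$, apply lemma 4 to the vector equal to $-\psi$ on the inputs and to $\Delta^{-D}$ at $r$. Its inner product with $\phi_\theta$ is $\phi_\theta(r)-\langle\psi,\phi_\theta\rangle$. Its squared norm divided by $\beta$ is $\|\psi\|^2/\beta+\sigma^2$. Add $(1-\langle\psi,\mathbf 1\rangle)^2$ to both sides and minimise over $\psi$. No linear predictor built from values in $\Omega$ has error below $V_{\rm GP}(r)$ under the GP. Hence (1) gives

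$$S+\sigma^2\ge(1-\delta)(V_{\rm GP}(r)+\sigma^2)$$

with posterior probability tending to one. As $\delta$ is arbitrary, the lower bound follows.

*Cases ii and iii.* Put $M_J=\mu(\mathcal F_J)^In^{-d_J/2}$ and $M_*=\max_JM_J$. If all units lie in $\mathcal F_J$, then $K_\Theta$ has rank at most $d_J$, so $W_\beta\ge(1+\beta\operatorname{tr}K_\Theta)^{-d_J/2}$. The conditional mean of the trace is bounded. Jensen's inequality therefore gives

$$\mathbb EW_\beta\ge cM_*.\tag{3}$$

Let $m_0=5D+5$. Let $E_J$ be the event that $J$ is exactly the set of linear or separating classes containing at least $m_0$ units. We claim that, for admissible $g$ and small $|t|$,

$$\mathbb E\big[W_\beta\,e^{t\sum_ig(\theta_i)}1_{E_J}\big]\le e^{o(I)}M_J\Big(\int e^{tg}d\mu_J\Big)^I.\tag{4}$$

Take a union bound over the indices of $m_0$ *representatives* from each class in $J$, and of all members of the linear or separating classes outside $J$. There are polynomially many choices in $I$. Removing the latter members from $K_\Theta$ only increases $W_\beta$, and integrating them out then costs a constant.

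Build $K_\Theta$ by starting with the bias and the representatives, then adding the remaining units one at a time. Each remaining unit is cutting or lies in $\mathcal F_J$. Integrate them out in reverse order. By lemma 2, each contributes at most $\mathbb E[e^{tg}1_{\mathcal F_J}]+Cn^{-a}$.

It remains to integrate the representatives. For each class in $J$, form $\sum\theta_i\theta_i^{\mathsf T}$ over its representatives. Let $\lambda_*$ be the minimum of $1$ and the eigenvalues of these matrices. On a class $\mathcal A$ we have $\phi_\theta=(\theta\cdot\tilde x)1_{\Omega_{\mathcal A}}$, where $\Omega_{\mathcal A}$ is $\Omega$, $\Omega_1$ or $\Omega_2$. So the operator formed by the bias and the representatives dominates

$$\frac{\lambda_*}I\Big(\mathbf 1\otimes\mathbf 1+\sum_{\mathcal A\in J}\sum_{d=1}^{D+1}(\tilde x_d1_{\Omega_{\mathcal A}})\otimes(\tilde x_d1_{\Omega_{\mathcal A}})\Big).$$

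For large $n$, the bracket has $d_J$ eigenvalues bounded below by a positive constant. The determinant factor is thus at most $(cn\lambda_*/I)^{-d_J/2}$.

After dropping the class constraints, each matrix $\sum\theta_i\theta_i^{\mathsf T}$ is Wishart. The diagonal entries of its inverse are reciprocals of $\chi^2_{m_0-D}$ variables, so $\mathbb E\lambda_*^{-(2D+2)}<\infty$. By Cauchy–Schwarz, the representatives contribute at most $C(I/n)^{d_J/2}$. This proves (4).

Let $Q_J$ be the posterior restricted to $E_J$. By (3) and (4), $Q_J$ satisfies (2) with $\nu=\mu_J$. Taking $t=0$ shows that its mass is at most $e^{o(I)}M_J/M_*$. Lemma 1(a) gives

$$\mathrm{Var}[f(r)\mid y]=\sum_JV_J\,Q_J(E_J)+o(1).$$

If $\Omega$ is connected, every $V_J$ is zero, and we are done. For two clusters, the table in appendix A shows that sets of two classes have exponentially small mass, and that

$$\frac{M_{\{\mathcal G_k\}}}{M_\emptyset}=\frac{M_{\{\mathcal L,\mathcal G_1,\mathcal G_2\}}}{M_{\{\mathcal L\}}}=\Big(\frac{e^{\tau I}}n\Big)^{(D+1)/2}.$$

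In case ii this ratio is exponentially large, so only $\{\mathcal G_1\}$, $\{\mathcal G_2\}$ and the full set can retain mass. Each has $V_J=V_{\rm sep}(r)$. In case iii the ratio is exponentially small, so only $\emptyset$ and $\{\mathcal L\}$ can retain mass. Both have $V_J=0$. □

### B.3 Proof of Theorem 2

Write $\Pi$ for the full prior and $\mathbb E_0$ for expectation over the noise. Let $\Lambda(f)$ be the likelihood of $f$ divided by that of $f_0$. Let $\Lambda(\Theta)$ be its prior average over the output layer, and put $Z=\int\Lambda\,d\Pi$. Note that $\mathbb E_0\Lambda=1$.

For any given accuracy, criterion (2) and lemma 1 use only finitely many $g$ and $t$. If (2) holds with an error that is $o(I)$ in probability, their conclusions therefore hold in probability.

*Case i.* Let $z=(f_0(x_j)/\sigma)_j$ and $\Gamma=1+\beta K_\Theta$. Put

$$q=z^{\mathsf T}\Gamma^{-1}z=\langle f_0,(K_\Theta+1/\beta)^{-1}f_0\rangle.$$

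Since $\Gamma\succeq1$,

$$\log\Lambda(\Theta)=\log W_\beta-\tfrac12(z+\xi)^{\mathsf T}\Gamma^{-1}(z+\xi)+\tfrac12|\xi|^2\ge\log W_\beta-q/2-\xi^{\mathsf T}\Gamma^{-1}z.$$

Lemma 5(a) and Cauchy–Schwarz give $\langle f_0,(T+1/\beta)^{-1}f_0\rangle\le\mathbb E\zeta^2$. Apply corollary 1 to the units with $|\theta_i|\le M$. It shows that $q\le C$ on an event of prior probability at least $1/2$. On that event we also have $|\Gamma^{-1}z|^2\le q\le C$.

Jensen's inequality on this event, together with lemma 3, gives $\log Z\ge-Cn^{D/(D+3)}-O_P(1)$. Markov's inequality and $\mathbb E_0\Lambda=1$ now give (2) with $\nu=\mu$. Exchangeability of the units and lemma 1(b) complete this case.

*Two bounds for the remaining cases.* The first is the usual evidence lower bound [7]. If $\beta\|f-f_0\|^2\le\varrho$ on a deterministic set $H$ of parameters, Jensen's inequality gives

$$\log Z\ge\log\Pi(H)-\varrho/2-O_P(\sqrt\varrho).\tag{5}$$

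For the second, let $k(\Theta)$ count the cutting units. Consider the span of the functions affine on each component of $\Omega$, together with all affine functions multiplied by the indicator of the active set of a cutting unit. Let $P_\Theta$ be the projection onto this space, viewed on the inputs. The space contains the range of $K_\Theta$ and has dimension at most $(D+1)(k+2)$.

By Sauer's lemma, there are at most $(n+1)^{(D+1)k}$ such spaces for each $k$. The bound $\mathbb P(\chi_d^2>2d+3x)\le e^{-x}$ and a union bound show that

$$\mathcal E=\big\{y:\ |P_\Theta(y-f_0)/\sigma|^2\le C(k(\Theta)+1)\log n\ \text{ for all }\Theta\big\}$$

has probability tending to one.

Now $\mathbb E_0[1_{\mathcal E}\Lambda(\Theta)]$ is the probability of $\mathcal E$ under the model with hidden layer $\Theta$. Any Gaussian vector $Y$ satisfies $\mathbb Ee^{-|Y|^2/(2L)}\le\det(1+\mathrm{Cov}(Y)/L)^{-1/2}$, whatever its mean. Taking $Y=P_\Theta(y-f_0)/\sigma$ and $L=\log n$ gives

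$$\mathbb E_0[1_{\mathcal E}\Lambda(\Theta)]\le e^{C(k(\Theta)+1)}\,W_{\beta/\log n}(\Theta).$$

Integrating the units one at a time with lemma 2, we obtain for every $g$

$$\mathbb E_0\Big[1_{\mathcal E}\int e^{\sum_ig(\theta_i)}\Lambda\,d\Pi\Big]\le C\Big(\mathbb E[e^g1_{\mathcal F}]+Cn^{-a}(\mathbb Ee^{2g})^{1/2}\Big)^I.\tag{6}$$

*Case ii.* Apply lemma 5(b) with $\delta=\varepsilon/10$ and $k=\lfloor I^{1-\delta}\rfloor$. Put $t_i=(\sqrt I|c_i|)^{1/2}$. Define $H$ by two requirements.

First, for $i\le k$, the pair $(w_i,\theta_i)$ lies within $n^{-3}$ of $(t_i\operatorname{sgn}c_i,\ t_i\theta_i^0)$. This has log-probability at least $-C\sqrt I-Ck\log n=-o(I)$.

Second, all other units lie in $\mathcal F$, and their contribution to $f$ plus the bias has squared norm at most $1/\beta$. Given hidden units in $\mathcal F$, this function is a centred Gaussian of rank at most $2D+2$. Its covariance has bounded trace with conditional probability at least $1/2$. The second requirement thus has probability at least $c\,\mu(\mathcal F)^In^{-(D+1)}$.

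On $H$ we have $\beta\|f-f_0\|^2\le C+Cnk^{-4+2\delta}=o(I)$. So (5) gives $Z\ge\mu(\mathcal F)^Ie^{-o(I)}$ with probability tending to one. With (6) and Markov's inequality, this proves (2) for $\nu=\mu(\cdot\mid\mathcal F)$. Exchangeability and lemma 1(a) complete this case.

*Case iii.* Take $a$ from lemma 2 with $\varepsilon=1$, and put $C_0=\max(5,2/a)$. The posterior bounds below hold with noise probability tending to one.

Condition on all units lying in $\mathcal F$. With probability at least $1/2$, the matrix $I^{-1}\sum_{\theta_i\in\mathcal L}\theta_i\theta_i^{\mathsf T}$ has eigenvalues in $[c,C]$. The coefficients of the affine function $f|_\Omega$ then have density bounded below near those of $f_0$. Hence $\beta\|f-f_0\|^2\le1$ has prior probability at least $c\,\mu(\mathcal F)^In^{-(D+1)/2}$. By (5),

$$Z\ge\mu(\mathcal F)^In^{-(D+1)}.$$

For large constants $k_0$ and $C_1$, each of the following events has posterior probability at most $1/n$.

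1. *More than $k_0$ units cut the data.* With $g=\frac a2(\log n)1_{\mathcal F^c}$, the right side of (6) is at most $C\mu(\mathcal F)^I$. The posterior probability is therefore $O_P(n^{D+1-ak_0/2})$.

2. *At most $k_0$ units cut the data, and one of them has $w_i^2+|\theta_i|^2>C_1\log n$.* The prior probability is at most $CI^{k_0}\mu(\mathcal F)^In^{-C_1/4}$. Use $\mathbb E_0\Lambda=1$ and Markov's inequality.

3. *At most $k_0$ units cut the data, and $s=\sqrt\beta\,\|f-f_0\|\ge n^{1/4}$.* Here $f-f_0$ lies in the range of $P_\Theta$. On $\mathcal E$ this gives $\log\Lambda(f)\le-s^2/2+Cs\sqrt{\log n}\le-\sqrt n/4$, whereas $\log Z\ge-CI$.

Dead and linear units are affine on the convex hull of $\Omega$. Outside the three events, $f$ is therefore within $C\log n/\sqrt I=o(1)$ of an affine function on the hull. Since also $\|f-f_0\|=o(1)$, we have $f(r)-f_0(r)=o(1)$ uniformly.

Finally, $\mathbb Ee^{c|f(r)|}\le C$ under the prior. The posterior mean of $e^{c|f(r)|}$ is thus at most $n/Z\le e^{CI}$, and the posterior fourth moment of $f(r)$ is at most $CI^4$. By Cauchy–Schwarz, the three events contribute at most $CI^2/\sqrt n=o(1)$ to the posterior mean of $(f(r)-f_0(r))^2$. □

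## C Proof of Lemmas

For $u\ne0$ we write $\phi_\theta=|u|\,e_{\omega,t}$, where $e_{\omega,t}(x)=\max(0,\omega\cdot x-t)$, $\omega=u/|u|$ and $t=-v/|u|$. Under $\mu$, the pair $(\omega,t)$ has a bounded density on $S^{D-1}\times\mathbb R$.

### C.1 Proof of Lemma 1

For $\psi\in C_c(\Omega)$, put

$$A_\nu(\psi)=\Big(1-\int\psi\Big)^2+\int\Big(\phi_\theta(r)-\int\psi\phi_\theta\Big)^2d\nu(\theta).$$

The GP is mean-square continuous, so $\inf_\psi A_\mu(\psi)=V_{\rm GP}(r)$.

*Upper bounds.* For fixed $\psi$, we have $\langle\psi,\phi_\theta\rangle=\int\psi\phi_\theta+o(1)|\theta|$ uniformly in $\theta$. Inserting $\psi$ in (1) gives $(S-A_\nu(\psi))_+\to0$ in $L^1(Q)$. This proves the first claim in (b).

For (a), let $c_*$ attain the minimum defining $R(r)$. Choose $\psi$ so that

$$\int\psi g=\ell_2\cdot\tilde r+c_*\cdot(\ell_1-\ell_2)\quad\text{whenever }g=\ell_k\cdot\tilde x\text{ on }\Omega_k\text{ for }k=1,2.\tag{7}$$

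This is possible because (7) prescribes a linear functional on a finite-dimensional space of functions. For connected $\Omega$, require instead $\int\psi g=g(r)$ for affine $g$.

The bias and the dead and linear units contribute nothing to $A_\nu(\psi)$, since $r$ is in the convex hull. For $\theta\in\mathcal G_1$ the residual is $\phi_\theta(r)-c_*\cdot\theta$. The residual at $-\theta\in\mathcal G_2$ is the same, because $\phi_{-\theta}(r)=\phi_\theta(r)-\theta\cdot\tilde r$. Hence $A_{\mu_J}(\psi)=V_J$.

*Lower bounds.* For every $\psi$, the map $\theta\mapsto\langle\psi,\phi_\theta\rangle$ is linear on each $\mathcal G_k$. Therefore

$$S\ge\sum_{k=1}^2\min_c\frac1I\sum_{\theta_i\in\mathcal G_k}\big(\phi_i(r)-c\cdot\theta_i\big)^2.$$

If $\nu(\mathcal G_k)>0$, the coefficients of the $k$th least squares problem converge in measure, and its limiting Hessian is positive definite. Its minimum thus converges in measure to $R(r)\nu(\mathcal G_k)/\gamma$. Since $S\ge0$, bounded convergence gives $(V_J-S)_+\to0$ in $L^1(Q)$ when $\nu=\mu_J$. Likewise $(2R(r)-S)_+\to0$ when $\nu=\mu$. The same linearity shows that $V_{\rm GP}(r)\ge2R(r)$.

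*One dimension.* It remains to prove $V_{\rm GP}(r)\le2R(r)$ for $D=1$. This is clear if $r\in\overline\Omega$. Otherwise $r$ lies in the gap $(p_1,p_2)$ between the clusters.

Define $\psi$ by the formula in (7), taking $\ell_k$ to be a weighted least squares line fitted to $g$ on the part of $\Omega_k$ within distance $h$ of the gap. Use a rescaling of one fixed continuous weight of compact support. Then $|\int\psi\phi_\theta|\le C|\theta|$ uniformly in $h$. If the kink of $\phi_\theta$ lies outside $[p_1,p_2]$, the residual is zero for small $h$. Dominated convergence gives $A_\mu(\psi)\to2R(r)$ as $h\to0$. □

### C.2 Proof of Lemma 2

Let $U$ be the range of $K$. The matrix determinant lemma gives

$$m(\theta)^{-2}=1+\frac{\beta'}I\langle\phi_\theta,(1+\beta'K)^{-1}\phi_\theta\rangle\ge1+\frac{\beta'}I\operatorname{dist}(\phi_\theta,U)^2.\tag{8}$$

We bound the distance using a filter that isolates the kink. Put $\varepsilon'=\varepsilon/(1+3/D+\varepsilon)$, so that $I^{1+3/D}\le n^{1-\varepsilon'}$. Set

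$$\kappa=\frac{\varepsilon'}{2D+14},\qquad\eta=n^{-\kappa},\qquad h=I^{-1/D}n^{-2\kappa}.$$

Then $h/\eta\to0$ and $\Delta/h\le Cn^{2\kappa-\varepsilon'/D}\to0$.

*Localisation.* Let $\Omega'$ be obtained by reducing the radius of each ball forming $\Omega$ by $4\eta$. In every direction, the projection of $\Omega'$ is a union of boundedly many intervals, and the projection of $\Omega$ is its $4\eta$-neighbourhood. The cutting units whose kinks miss $\Omega'$ therefore have probability $O(\eta)$. So do the units with $|u|<\eta$. We discard both sets.

Cover $\Omega'$ by $O(\eta^{-D})$ balls of radius $\eta/2$ centred in $\Omega'$. Fix one, and let $B$ and $2B$ be the concentric balls of radii $\eta$ and $2\eta$.

*The filter.* Choose a nonzero smooth radial function $\chi$, supported in the unit ball, with $|\hat\chi(\xi)|^2\le C|\xi|^{D+3}$. A high power of the Laplacian applied to a radial bump will do. Put $\chi_h=h^{-D}\chi(\cdot/h)$ and $Fg=(\chi_h*g)|_B$. Then $F:L^2(2B)\to L^2(B)$ has bounded norm.

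Since $\chi$ annihilates affine functions,

$$(\chi_h*e_{\omega,t})(x)=h\,\rho\big((\omega\cdot x-t)/h\big),$$

where $\rho$ is supported in $[-1,1]$ and $\rho''$ is the one-dimensional marginal of $\chi$. In particular $\rho\ne0$. If the kink meets the chosen ball of radius $\eta/2$, it follows that

$$\|Fe_{\omega,t}\|_{L^2(B)}^2\ge c\,\eta^{D-1}h^3.\tag{9}$$

For $g\in L^2(B)$, the Fourier transform of $t\mapsto\int_Bg\,Fe_{\omega,t}$ at frequency $s$ has modulus $|\hat g(s\omega)\hat\chi(hs\omega)|/s^2$. Plancherel's theorem and polar coordinates give

$$\mathbb E\Big(\int_Bg\,Fe_{\omega,t}\Big)^2\le C\int_{\mathbb R^D}|\hat g(\xi)|^2\frac{|\hat\chi(h\xi)|^2}{|\xi|^{D+3}}\,d\xi\le Ch^{D+3}\|g\|_{L^2(B)}^2.\tag{10}$$

*Counting dimensions.* Let $\mathcal I$ denote multilinear interpolation from the grid to $2B$. All grid points it uses lie in $\Omega$, and $\|\mathcal Ig\|_{L^2(2B)}\le C\|g\|$.

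Apply (10) to an orthonormal basis of $U'=F\mathcal IU$. The projection of $Fe_{\omega,t}$ onto $U'$ has expected squared norm at most $CIh^{D+3}$. By Markov's inequality, its squared norm exceeds half the right side of (9) with probability at most $CIh^D\eta^{1-D}$. Summed over the covering balls, this is at most $CIh^D\eta^{1-2D}=Cn^{-\kappa}$.

For every remaining cutting unit, some ball has $\operatorname{dist}(Fe_{\omega,t},U')^2\ge c\eta^{D-1}h^3$. The function $\mathcal Ie_{\omega,t}-e_{\omega,t}$ is $O(\Delta)$ and vanishes outside a slab of width $O(\Delta)$. Its squared norm on $2B$ is $O(\eta^{D-1}\Delta^3)$, which is negligible in comparison. Since $F\mathcal I$ is bounded, $\operatorname{dist}(e_{\omega,t},U)^2\ge c\eta^{D-1}h^3$. Using $|u|\ge\eta$,

$$\frac\beta I\operatorname{dist}(\phi_\theta,U)^2\ge c\,\frac nI\,\eta^{D+1}h^3\ge cn^{\varepsilon'-(D+7)\kappa}=cn^{\varepsilon'/2}.$$

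By (8), $\mathbb E[m^21_{\mathcal F^c}]\le Cn^{-\kappa}+Cn^{-\varepsilon'/2}\log n$. Take $a=\kappa/4$. The last assertion of the lemma is Cauchy–Schwarz. □

### C.3 Proof of Lemma 3

By homogeneity, assume $|\theta|=1$. Put $h=\frac12\lambda^{1/(D+3)}$, so that $h\ge c\Delta$. Let $N$ be the cone of vectors $\theta'$ with $\big|\theta'/|\theta'|-\theta\big|\le h$. Then $\mu(N)\ge ch^D$. By symmetry, $\mathbb E[\theta'1_N]=p\,\theta$ for a scalar $p\ge c\mu(N)$. Put $\zeta=1_N/p$, so that $\mathbb E\zeta^2\le Ch^{-D}$.

If $|\theta\cdot\tilde x|>h|\tilde x|$, all pre-activations with $\theta'\in N$ have the same sign at $x$. In that case $\mathbb E[\zeta\phi_{\theta'}(x)]=\phi_\theta(x)$. At the other inputs both sides are $O(h)$.

These other inputs lie in a slab of width $O(h)$. Indeed, $\Omega$ is bounded, so for small $h$ their existence forces $|u|\ge c$. Their total weight is $O(h+\Delta)=O(h)$, with or without $r$. Hence $\|\phi_\theta-\mathbb E[\zeta\phi_{\theta'}]\|^2\le Ch^3$.

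For every $g$, Cauchy–Schwarz now gives

$$\langle g,\phi_\theta\rangle^2\le Ch^{-D}\langle g,Tg\rangle+Ch^3\|g\|^2\le Ch^{-D}\langle g,(T+\lambda)g\rangle.$$

This proves the first claim. Averaging over $\theta$ yields $\operatorname{tr}[T(T+\lambda)^{-1}]\le C\lambda^{-D/(D+3)}$, and so

$$\log\det(1+\beta T)=\log\det(1+T)+\int_{1/\beta}^1\operatorname{tr}[T(T+\lambda)^{-1}]\,\frac{d\lambda}\lambda\le Cn^{D/(D+3)}.$$

Adding $\beta\,\mathbf 1\otimes\mathbf 1$ increases the log-determinant by $O(\log n)$. Concavity of $\log\det$ gives the bound on $\mathbb E[-\log W_\beta]$. □

### C.4 Proof of Lemma 4

We may assume $\varepsilon\le1$. The idea is to reveal the units in rounds, each of which lowers the Occam penalty paid by the next. On the original inputs, define

$$A_j=\frac1\beta+\frac1I\sum_{i\le j}\phi_i\otimes\phi_i,\qquad L_j=\sup_{|\theta|=1}\frac1I\langle\phi_\theta,A_j^{-1}\phi_\theta\rangle.$$

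The sequence $L_j$ is non-increasing. Since $D\ge2$, we have $L_0\le Cn/I\le I^{3/2}$ for large $I$.

*Extracting independent units.* Given all other units, the posterior density of $\theta_i$ with respect to $\mu$ is proportional to $(1+s)^{-1/2}$. Here $s=I^{-1}\langle\phi_\theta,(1/\beta+K)^{-1}\phi_\theta\rangle$, and $K$ is $K_\Theta$ with unit $i$ removed. The normalising constant is at most one, and $s\le|\theta|^2L_{i-1}$. Averaging over the later units gives

$$\operatorname{Law}(\theta_i\mid\theta_1,\dots,\theta_{i-1},y)\ \ge\ (1+M^2L_{i-1})^{-1/2}\,\mu(|\theta|\le M)\,\mu^M.\tag{11}$$

We use the splitting construction of [12]. Suppose each variable in a sequence has conditional law at least $p\mu^M$ given its predecessors. It can then be generated by tossing an independent coin with success probability $p$, and drawing independently from $\mu^M$ on success and from the residual law otherwise. The sequence thus contains a binomial number of independent draws from $\mu^M$.

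*One round.* Fix $\delta'>0$ and put $\ell=\lfloor\delta'I\rfloor$. Suppose $L_j\le I^q$ for a fixed $q\in[0,3/2]$. We claim that $L_{j+\ell}\le I^{q-\varepsilon/10}$ with conditional probability tending to one.

Use (11) with $M=1$. With probability tending to one, the next $\ell$ units contain $k=\lfloor cI^{1-q/2}\rfloor$ independent draws from $\mu^1$. Set

$$\lambda=\max\big\{1/\beta,\ (I^{\varepsilon/8}/k)^{(D+3)/D}\big\}\le1.$$

Since $k\lambda^{D/(D+3)}\ge I^{\varepsilon/8}$, corollary 1 applies. With probability tending to one,

$$A_{j+\ell}\succeq c\,\frac kI\min\Big\{1,\frac I{\beta k\lambda}\Big\}(T+\lambda).$$

Lemma 3 then gives

$$L_{j+\ell}\le C\max\Big\{1,\frac{\beta k\lambda}I\Big\}\frac{\lambda^{-D/(D+3)}}k.$$

If $\beta k\lambda\le I$, this is at most $CI^{-\varepsilon/8}$. Otherwise $\lambda\ne1/\beta$, because $k\le I$, and

$$L_{j+\ell}\le C\,\frac nI\Big(\frac{I^{\varepsilon/8}}k\Big)^{3/D}\le CI^{\frac{3q}{2D}-\varepsilon+\frac{3\varepsilon}{8D}}\le CI^{q-\varepsilon/2}.$$

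The last step uses $D\ge2$. Both cases prove the claim.

*Conclusion.* After at most $15/\varepsilon+1$ rounds the exponent is negative, so $L_j=o(1)$. Given a small $\delta_1>0$, choose $\delta'$ so that these rounds use at most $\delta_1I$ units.

Choose $M$ with $c_M>1-\delta_1$ and $\mu(|\theta|\le M)>1-\delta_1$. By (11), each remaining unit has conditional law at least $(1-\delta_1)\mu^M$. With probability tending to one, these units contain at least $(1-3\delta_1)I$ independent draws from $\mu^M$.

Apply corollary 1 with $\lambda=1/\beta$ and with $r$ appended. Its hypothesis holds because $In^{-D/(D+3)}$ is at least a positive power of $I$. We obtain

$$T_\Theta+1/\beta\succeq(1-3\delta_1)(1-\delta_1)^2(T+1/\beta),$$

and $\delta_1$ was arbitrary. □

### C.5 Proof of Lemma 5

Multiplying by a cutoff equal to one on the convex hull, we may assume that $f_0$ has compact support.

(a) Fourier inversion in polar coordinates gives $f_0(x)=\int_{S^{D-1}}g_\omega(\omega\cdot x)\,d\omega$, where the real functions $g_\omega$ have uniformly bounded derivatives of each order. Cut off each $g_\omega$ smoothly outside one large interval. This does not change the identity on the convex hull, and there

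$$f_0=\iint g_\omega''(t)\,e_{\omega,t}\,dt\,d\omega.$$

Under the measure $|u|\,d\mu$, the pair $(\omega,t)$ has a positive continuous density $p(\omega,t)$. The function $\zeta=g_\omega''(t)/p(\omega,t)$ is bounded and has the required property.

If $r\notin\overline\Omega$, apply this to a smooth function that vanishes on $\Omega$ and equals one at $r$. For every $\psi\in C_c(\Omega)$,

$$1=\Big(\mathbb E\Big[\zeta\Big(\phi_\theta(r)-\int\psi\phi_\theta\Big)\Big]\Big)^2\le\mathbb E[\zeta^2]\,A_\mu(\psi).$$

Hence $V_{\rm GP}(r)\ge1/\mathbb E\zeta^2>0$.

(b) Expand $f_0$ in a Fourier series on a large cube. The coefficients decay faster than any power. Put $\delta'=\min(\delta,1)/(2D)$, and keep the $O(k^{D\delta'})$ frequencies $l$ with $|l|\le k^{\delta'}$.

Replace each retained sinusoid by its piecewise linear interpolant in the direction of $l$, using $\lfloor ck^{1-D\delta'}\rfloor$ equally spaced knots. The interpolant is a ReLU network with total coefficient $O(1+|l|^2)$ and uniform error $O(|l|^2k^{-2+\delta})$ on $\Omega$. For small $c$, at most $k$ units are used in total. Summing against the Fourier coefficients proves the claim. □
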